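\documentclass[]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{mathtools}
\usepackage{enumitem}
\setlist{noitemsep,topsep=0pt}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vo}{\boldsymbol{o}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathsf{P}}
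\newcommand{\polyL}{\mathsf{polyL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\RQP}{\mathsf{RQP}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Rank estimators and outlier recovery far below the breakdown point:\\ hardness under quasi-polynomial reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression data with $n$ observations that are exactly linear apart from $k$ outlying responses. If the design is well spread, rank estimators and least absolute deviations recover the parameters in polynomial time. We show that no method does so in polylogarithmic space, or in polylogarithmic parallel time, unless all of $\cP$ is decidable in polylogarithmic space. This holds even if the design tolerates $2^{\log^{1-\delta}n}$ times more outliers than are present, for any fixed $0<\delta<1$. If the design only guarantees identifiability, with the same margin, then recovery is impossible in quasi-polynomial time unless $\NP$ has randomized quasi-polynomial algorithms. Under the latter assumption, the same construction gives hardness, with the same margin, of bounded distance decoding for linear codes and lattices and of the unique shortest vector problem.

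The reduction has to hide a vector of outliers that is far sparser than every nonzero vector in the column space of the design. We achieve this by hashing a computation, one tensor factor at a time, with linear lossless expanders.
\end{abstract}

\section{Introduction and motivation}

\subsection{Problem formulation}

Let $X\in\QQ^{n\times p}$ have full column rank and let
\begin{equation}
\vy=X\vbeta^*+\vo,\qquad |\supp\vo|\le k. \label{eq:model}
\end{equation}
The observations in the support of $\vo$ are the \emph{outliers}. We are given $(X,\vy,k)$ and wish to find $\vbeta^*$.

A \emph{rank estimator} approaches the problem by minimizing
\begin{equation}
F(\vbeta)\coloneqq\max_{\pi}\sum_{i=1}^n\alpha_i\,(y_{\pi(i)}-\vx_{\pi(i)}\T\vbeta), \label{eq:F}
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\dots,n\}$ and $\vx_i\T$ are the rows of $X$. The scores satisfy $\alpha_1\le\dots\le\alpha_n$, $\alpha_i=-\alpha_{n+1-i}$ and $\valpha\ne0$. \v{C}ern\'y, Hlad\'ik and Rada \cite{CHR} minimize $F$ by a walk on a hyperplane arrangement, and a polynomial algorithm is given in \cite{CRAH}. Both methods are sequential. We ask whether this is a feature of the function $F$ or of the task \eqref{eq:model} itself.

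The answer depends on what is known about the design.

\begin{definition}\hfill
\begin{itemize}
\item[(a)] The \emph{distance} of $X$ is $d(X)\coloneqq\min_{\vbeta\ne0}|\supp X\vbeta|$.
\item[(b)] The design is \emph{$(k,\rho)$-spread} if $\sum_{i\in I}|\vx_i\T\vbeta|\le\rho\,\|X\vbeta\|_1$ for every $\vbeta$ and every set $I$ of at most $k$ indices.
\item[(c)] The design is \emph{centered} if $\vone\T X=0$.
\end{itemize}
\end{definition}

\subsection{Basic properties}

Two solutions of \eqref{eq:model} have fitted values that differ in at most $2k$ places. Hence:

\begin{observation}\label{obs:ident}
If $d(X)>2k$, then the data determine $\vbeta^*$.
\end{observation}

On a spread design, $\vbeta^*$ can also be found by convex minimization. Part (a) of the next statement is classical \cite{HJKP,CT}.

\begin{observation}\label{obs:recover}
Let $X$ be $(k,\rho)$-spread and let \eqref{eq:model} hold.
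\begin{itemize}
\item[(a)] If $\rho<\frac12$, then $\vbeta^*$ is the unique minimizer of $\|\vy-X\vbeta\|_1$.
\item[(b)] If $X$ is centered and $8\rho\,\alpha_n<\|\valpha\|_1/n$, then $\vbeta^*$ is the unique minimizer of $F$.
\end{itemize}
\end{observation}

\begin{proof}
For $\vbeta\ne\vbeta^*$ the residual vector is $\vo+\vv$, where $\vv=X(\vbeta^*-\vbeta)\neq0$. Part (a) follows from $\|\vo+\vv\|_1\ge\|\vo\|_1+(1-2\rho)\|\vv\|_1$.

For (b), let $D(\vv)$ be the maximum of $\va\T\vv$ over the rearrangements $\va$ of $\valpha$. Let $v_{(1)}\le\dots\le v_{(n)}$ be the sorted entries of $\vv$ and let $\mu$ be their median. Since $\vone\T\vv=0$, we have $n|\mu|\le\|\vv-\mu\vone\|_1$, and so $\|\vv\|_1\le2\|\vv-\mu\vone\|_1$. By Chebyshev's sum inequality,
$$
D(\vv)=\sum_{i\le n/2}\alpha_{n+1-i}\,(v_{(n+1-i)}-v_{(i)})\ge\frac{\|\valpha\|_1}{n}\|\vv-\mu\vone\|_1\ge\frac{\|\valpha\|_1}{2n}\|\vv\|_1 .
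$$
A rearrangement attaining $D(\vv)$ can be turned into one attaining $D(\vo)$ by at most $k$ transpositions, because only the positions in $\supp\vo$ matter for the latter. This alters at most $2k$ scores, each by at most $2\alpha_n$. Therefore $D(\vo+\vv)\ge D(\vo)+D(\vv)-4\rho\,\alpha_n\|\vv\|_1>D(\vo)$.
\end{proof}

The ratio $n\alpha_n/\|\valpha\|_1$ is bounded for the sign and Wilcoxon scores, and it is $O(\sqrt{\log n})$ for the van der Waerden scores.

\subsection{Complexity}

Logarithms are binary. Fix $0<\delta<1$ and put
$$
\Gamma=\Gamma(n)\coloneqq2^{(\log n)^{1-\delta}} .
$$
\emph{Quasi-polynomial} means $2^{(\log n)^{O(1)}}$. We write $\polyL$ for the class of problems decidable in polylogarithmic space, and $\RQP$ for randomized quasi-polynomial time with one-sided error. Uniform parallel algorithms of polylogarithmic depth can be simulated in polylogarithmic space; see \cite{GHR}. Both $\cP\subseteq\polyL$ and $\NP\subseteq\RQP$ are believed to be false.

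In both theorems below $\vo$ is a 0-1 vector. We say that an algorithm \emph{recovers} the data if it returns some $\widehat\vbeta$ with $\|X(\widehat\vbeta-\vbeta^*)\|_\infty<\frac12$.

\begin{theorem}[spread designs]\label{thm:P}
Consider the data \eqref{eq:model} with $\vo\in\{0,1\}^n$ and a centered $(\Gamma k,1/\Gamma)$-spread design. A deterministic algorithm recovering all such data in polylogarithmic space exists if and only if $\cP\subseteq\polyL$.
\end{theorem}

By Observation~\ref{obs:recover}, for large $n$ the three rank estimators named above and the method of least absolute deviations all return exactly $\vbeta^*$ on these data. They would still do so with $\Gamma$ times as many outliers, of any sizes and in any positions.

\begin{theorem}[identifiable designs]\label{thm:NP}
Consider the data \eqref{eq:model} with $\vo\in\{0,1\}^n$ and $d(X)\ge\Gamma k$. Unless $\NP\subseteq\RQP$, no algorithm, even a randomized one with bounded error, recovers all such data in quasi-polynomial time.
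\end{theorem}

Versions of Theorem~\ref{thm:NP} for linear codes and lattices are stated in Corollary~\ref{cor:codes}.

\begin{remark}
The reductions produce instances of quasi-polynomial size. We therefore do not obtain $\cP$-completeness or $\NP$-hardness in the classical sense. The results concern the worst case, the number $p$ of regressors is not bounded, and the fraction $k/n$ of outliers is small.
\end{remark}

\subsection{Our contribution and related work}\label{sect:related}

\paragraph{Parallel complexity.}
It is shown in \cite{CHR} that deciding whether $\inf F\le0$ is $\cP$-complete. The proof takes $\valpha=(0,\dots,0,1)\T$, which is not the score vector of a rank estimator, and encodes a general linear program. Kalai, Raz and Regev \cite{KRR} use quasi-polynomial reductions to prove space hardness of approximating linear programs over a fixed polyhedron. Results of this kind concern a given objective function. They leave open the possibility that the data can be recovered quickly in parallel by some other estimator, or by the same one whenever its statistical guarantee applies. Theorem~\ref{thm:P} excludes both, assuming $\cP\not\subseteq\polyL$.

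\paragraph{Hardness below half the distance.}
Minimizing the number of violated linear equations is hard to approximate \cite{ABSS,AK}. Those reductions do not make the number of violated equations small compared with $d(X)$. The strongest earlier results known to us that control this ratio stop at the identifiability threshold of Observation~\ref{obs:ident}.

For linear codes, Dumer, Micciancio and Sudan \cite{DMS} prove hardness of decoding at any fixed fraction of the minimum distance above $\frac12$. The complexity of decoding up to half the distance is a question of Vardy \cite{Vardy}. For lattices, hardness is known for fractions above $1/\sqrt2$ in the Euclidean norm \cite{LLM}, and for fractions tending to $\frac12$ in $\ell_s$ as $s\to\infty$ \cite{BP}. The Euclidean unique shortest vector problem is known to be hard for gaps $1+o(1)$ \cite{KS,SD}. These results use polynomial reductions. With quasi-polynomial ones we reach the fraction $1/\Gamma$ and the gap $\Gamma$.

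\paragraph{Methods.}
We describe a computation by signed combinations of local assignments with consistent marginals, as in \cite{ABSS,DKRS}. The hash functions are the multiplicity code expanders of Kalev and Ta-Shma \cite{KT}, which build on \cite{GUV}. The first part of the proof of Lemma~\ref{lem:jets} is their argument. The lower bound in Lemma~\ref{lem:preserve}(b) follows Berinde et al.\ \cite{BGIKS}. Compression of one tensor factor at a time is familiar from the sum-check protocol \cite{LFKN} and from the hitting sets of Forbes and Shpilka \cite{FS}. Claims A and B below resemble flat extension arguments for moment matrices \cite{CF}.

What we add is an arrangement of these expanders in which the tolerated support size exceeds the total number of local views, while each view has only polylogarithmically many bits.

\subsection{Motivation from statistics}

A basic measure of robustness for a fixed design is the number of responses that can be altered before an estimator breaks down \cite{HJKP}. We use its noiseless form, the number of outliers under which the estimator still returns $\vbeta^*$ exactly. The best possible value is $\lfloor(d(X)-1)/2\rfloor$. It is attained by minimizing the number of nonzero residuals.

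Theorem~\ref{thm:NP} says that, unless $\NP\subseteq\RQP$, no efficiently computable estimator attains even a fraction $3/\Gamma$ of this value on all designs. Convex estimators, such as the rank estimators, are efficiently computable, and their guarantee requires a spread design. Theorem~\ref{thm:P} describes the cost of this guarantee. Least squares can be computed in $\NC$. Unless $\cP\subseteq\polyL$, no estimator with the guarantee of Observation~\ref{obs:recover} can.

\section{The reduction}

A \emph{constraint system} has $N=2^m$ variables $b_1,\dots,b_N$, where $m\ge3$. Each constraint lists the allowed 0-1 values of at most three variables, and each variable occurs in some constraint. The system is \emph{sequential} if it has $N$ constraints and the $t$th of them defines $b_t$ as a function of at most two earlier variables. A sequential system has exactly one solution.

We turn a constraint system into regression data. Throughout this section $q\ge N^{100}$ is a prime, $\FF$ is the field with $q$ elements, and
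\begin{equation}
r\coloneqq4m+19,\qquad\kappa\coloneqq q^{m+3},\qquad\varepsilon\coloneqq72r^2/\sqrt q. \label{eq:param}
\end{equation}
Sections \ref{sect:states} and \ref{sect:jets} prepare the tools, and Section~\ref{sect:constr} contains the construction.

\subsection{States and marginals}\label{sect:states}

Let $B$ be a subspace of a coordinate space over $\FF$. A \emph{state} on $B$ is a linear map $g\colon B\to\FF$. Let $u$ be a function on the states on $B$, with values in any field. Its \emph{marginal} on a subspace $H\subseteq B$ is the function
$$
u^H(h)\coloneqq\sum_{g:\ g|_H=h}u(g)
$$
on the states on $H$. For a set $A$ of states we write $A|_H\coloneqq\{g|_H : g\in A\}$.

\begin{definition}
A family of subspaces $H_c\subseteq B$, $c\in\FF$, is \emph{separating} if every set $A$ of at most $2\kappa$ states on $B$ satisfies
\begin{equation}
\avg_{c\in\FF}\bigl(|A|-\bigl|A|_{H_c}\bigr|\bigr)\le\varepsilon|A| . \label{eq:sep}
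\end{equation}
\end{definition}

Note that the family has only $q$ members, while $A$ may have $2q^{m+3}$ elements.

\subsection{Jets}\label{sect:jets}

Let $U$ be a subspace with reduced echelon basis $\lambda_0,\dots,\lambda_{a-1}$. For $c\in\FF$, let $U[c]\subseteq U$ be the span of the derivatives of orders $0,\dots,r-1$ of the curve $x\mapsto\sum_ix^i\lambda_i$ at $x=c$. Then $\dim U[c]\le r$.

Identify a state $g$ on $U$ with the polynomial $f(x)=\sum_ig(\lambda_i)x^i$. Two states agree on $U[c]$ exactly when their polynomials have the same \emph{jet} $(f(c),f'(c),\dots,f^{(r-1)}(c))$.

\begin{lemma}\label{lem:jets}
Let $B=U\otimes U'$, where $\dim U\le12r$ and $\dim U'\le6r$. If $U[c]\otimes U'\subseteq H_c\subseteq B$ for all $c$, then the family $(H_c)$ is separating. For every linear map $P$, the subspaces $PH_c\subseteq PB$ form a separating family as well.
\end{lemma}

\begin{proof}
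Put $\Delta\coloneqq\lfloor\sqrt q\rfloor$ and note that $12r\Delta<q$. Following \cite{KT}, we first prove:
\begin{quote}
$(*)$ \emph{Every nonempty set $A$ of at most $2\kappa$ polynomials of degree less than $12r$ has a member $f$ such that, for all but $12r\Delta$ values of $c$, no other member has the same jet at $c$ as $f$.}
\end{quote}

For $\Psi\in\FF[x,w_0,\dots,w_{r-1}]$ write $\Psi[f]\coloneqq\Psi(x,f,f',\dots,f^{(r-1)})$. If $\Psi$ has total degree at most $\Delta$, then $\deg\Psi[f]\le12r\Delta$. The requirement that $\Psi[f]=0$ for all $f\in A$ thus consists of at most $2\kappa q<q^{m+5}$ linear equations. The number of available monomials is
$$
\binom{\Delta+r+1}{r+1}\ge\Bigl(\frac{\sqrt q}{r+1}\Bigr)^{r+1}\ge q^{(r+1)/4}=q^{m+5}.
$$
So there is a nonzero solution $\Psi$. Choose one of least total degree. It cannot depend on $x$ alone. Let $j$ be the largest index such that $w_j$ occurs in it, and write $\Psi_i\coloneqq\partial\Psi/\partial w_i$. As $\Delta<q$, we have $\Psi_j\ne0$. By minimality, $\Psi_j[f]\ne0$ for some $f\in A$.

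Let $c$ be different from the at most $12r\Delta$ roots of $\Psi_j[f]$. Suppose that another member $f+h$ of $A$ has the same jet at $c$. Then $h$ has a zero of exact order $e$ at $c$, where $r\le e<12r<q$. For $i\le j$, the derivative $h^{(i)}$ has a zero of exact order $e-i$. Expand
$$
0=\Psi[f+h]-\Psi[f]=\sum_{i\le j}\Psi_i[f]\,h^{(i)}+\bigl(\text{terms of degree at least two in }h,\dots,h^{(j)}\bigr).
$$
The term with $i=j$ has exact order $e-j\geq1$ at $c$. Every other term has order at least $e-j+1$. This contradiction proves $(*)$.

After a choice of basis of $U'$, a state on $B$ is a tuple of at most $6r$ polynomials. Let $A$ be a nonempty set of at most $2\kappa$ tuples. Select $f_1$ by applying $(*)$ to their first components. Among the tuples starting with $f_1$, select $f_2$ in the same way, and continue. For all but $72r^2\Delta\le\varepsilon q$ values of $c$, the resulting tuple differs on $H_c$ from every other member of $A$. To see this, look at the first component in which the two tuples differ. Removal of this tuple thus lowers the left-hand side of \eqref{eq:sep} by at most $\varepsilon$, and \eqref{eq:sep} follows by induction on $|A|$.

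Finally, $g\mapsto g\circ P$ maps the states on $PB$ injectively to states on $B$. Two states agree on $PH_c$ exactly when their images agree on $H_c$. This gives the last assertion.
\end{proof}

We shall follow two quantities through the construction. One is the size of the support. The other, defined for real functions, is the mass above a threshold $\theta>0$:
$$
\Phi(u)\coloneqq\sum_g\max\{|u(g)|-\theta,\,0\}.
$$

\begin{lemma}\label{lem:preserve}
Let $(H_c)$ be a separating family in $B$ and let $u$ be a function on the states on $B$.
\begin{itemize}
\item[(a)] If $|\supp u|\le2\kappa$, then $(1-2\varepsilon)|\supp u|\le\avg_c|\supp u^{H_c}|\le|\supp u|$.
\item[(b)] If $u$ is real and $\|u\|_1\le\kappa\theta$, then $\bigl|\avg_c\Phi(u^{H_c})-\Phi(u)\bigr|\le6\varepsilon\|u\|_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $A=\supp u$. At least $2\bigl|A|_{H_c}\bigr|-|A|$ members of $A|_{H_c}$ have exactly one extension in $A$, and the marginal is nonzero at each of them. This and \eqref{eq:sep} give the lower bound. The upper bound holds for every marginal.

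(b) \emph{Upper bound.} Let $w\coloneqq\min\{|u|,\theta\}$. The function $|u|-w$ is nonnegative and has total mass $\Phi(u)$, so
$$
\Phi(u^{H_c})\le\Phi(|u|^{H_c})\le\Phi(w^{H_c})+\Phi(u).
$$
The function $w/\theta$ has values in $[0,1]$ and sum at most $\kappa$. It is therefore a convex combination of indicators $1_A$ with $|A|\le\kappa$. For these, $\Phi((\theta1_A)^{H_c})=\theta\bigl(|A|-\bigl|A|_{H_c}\bigr|\bigr)$. Convexity of $\Phi$ and \eqref{eq:sep} give $\avg_c\Phi(w^{H_c})\le\varepsilon\|w\|_1\le\varepsilon\|u\|_1$.

\emph{Lower bound.} Let $A_0$ be the set of states with $|u(g)|>\theta$, and let $j\coloneqq|A_0|\le\kappa$. We may assume that $j\ge1$. Sort all states by decreasing $|u|$. Cut the sequence into groups $A_0,A_1,\dots$ of size $j$, of which the last may be shorter. Let $\mu_a$ be the sum of $|u|$ over $A_a$.

For a given $c$, call a state \emph{late} if it agrees on $H_c$ with an earlier member of $A_0$. Let $\ell_c$ be the sum of $|u|$ over the late states. By \eqref{eq:sep}, the first $i\le j$ states include at most $\varepsilon i$ late ones on average. Summation by parts shows that $A_0$ contributes at most $\varepsilon\mu_0$ to $\avg_c\ell_c$. For $a\ge1$, apply \eqref{eq:sep} to $A_0\cup A_a$. On average $A_a$ has at most $2\varepsilon j$ late states, and each has $|u|\le\mu_{a-1}/j$. Altogether $\avg_c\ell_c\le3\varepsilon\|u\|_1$.

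Every $h\in A_0|_{H_c}$ has exactly one extension that is not late, and that extension lies in $A_0$. Hence
\[
\Phi(u^{H_c})\ge\sum_{h\in A_0|_{H_c}}\bigl(|u^{H_c}(h)|-\theta\bigr)\ge\mu_0-2\ell_c-j\theta=\Phi(u)-2\ell_c . \qedhere
\]
\end{proof}

\subsection{The construction}\label{sect:constr}

Let $E\coloneqq\FF^2$. The coordinates of $E^{\otimes l}$ are indexed by binary strings of length $l$ in lexicographic order, and $E^{\otimes0}=\FF$. In particular, we identify $\{1,\dots,N\}$ with $\{0,1\}^m$ and $\FF^N$ with $E^{\otimes m}$.

For a string $z$, let $\chi_z$ be the corresponding unit vector. Let $P_z$ be the projection that sets all coordinates after $z$ to zero. On $\FF^N$ we also use the projection with numerical index $\tau=0$, which is the zero map. For $z\in\{0,1\}^m$, let $z(l)$ be $z$ with its first $l$ bits deleted.

A state $g$ on $B\subseteq\FF^N$ is \emph{admissible} if the values $b_z=g(\chi_z)$ satisfy every constraint all of whose variables have $\chi_z\in B$. Restrictions of admissible states are admissible. A solution $\vb$ gives the admissible state $\lambda\mapsto\lambda\T\vb$ on every subspace. We call it the \emph{true} state.

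\medskip
\noindent\textsc{Reduction.}

\textbf{Input:} A constraint system with $N=2^m$ variables and a prime $q\ge N^{100}$.

\textbf{Step 1 (Two hashes).} For every \emph{seed} $\sigma\in\FF^m$ define $L_l\subseteq E^{\otimes l}$ and $R_l\subseteq E^{\otimes(m-l)}$ by
$$
L_0\coloneqq\FF,\quad L_l\coloneqq(L_{l-1}\otimes E)[\sigma_l];\qquad R_m\coloneqq\FF,\quad R_{l-1}\coloneqq(E\otimes R_l)[\sigma_l].
$$

\textbf{Step 2 (Enlarged hashes).} For every $t\in\{1,\dots,N\}$ and every set $Z$ of at most three indices, define $M_l=M_l^{t,Z}\subseteq E^{\otimes(m-l)}$ by $M_m\coloneqq\FF$ and
$$
M_{l-1}\coloneqq(E\otimes M_l)[\sigma_l]+R_{l-1}+P_{t(l-1)}R_{l-1}+\spn\{\chi_{z(l-1)} : z\in Z\}.
$$

\textbf{Step 3 (Layers).} For every pair $(t,Z)$ form the following subspaces of $\FF^N$:
$$
H_l\coloneqq L_l\otimes M_l\quad(0\le l\le m),\qquad B_l\coloneqq L_{l-1}\otimes E\otimes M_l\quad(1\le l\le m).
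$$
A \emph{layer} is specified by a \emph{time} $\tau\in\{0,\dots,N\}$, a pair $(t,Z)$, and one of these $2m+1$ spaces. It consists of $q^m$ \emph{blocks}, one for each seed. The block is the image of the chosen space under $P_\tau$. Equal subspaces are listed repeatedly.

\textbf{Step 4 (Linear system).} Introduce an unknown $u_B(g)$ for every block $B$ and every admissible state $g$ on it, and set $u_B(g)=0$ for the other states. Let $n$ be the number of unknowns. Impose the equations
\begin{subequations}\label{eq:system}
\begin{align}
(u_B)^{B\cap B'}&=(u_{B'})^{B\cap B'}&&\text{for all blocks }B,B',\label{eq:consistent}\\
\textstyle\sum_gu_B(g)&=1&&\text{for all blocks }B.\label{eq:mass}
\end{align}
\end{subequations}
A \emph{null vector} is a solution of the homogeneous version of \eqref{eq:system}.

\textbf{Step 5 (Regression data).} Let the columns of $X$ be a basis of the rational null vectors, let $\vy$ be any rational solution of \eqref{eq:system}, and let $k$ be the number of blocks.

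\medskip
Let $T$ be the number of layers. Then $T\le(N+1)\cdot N\cdot N^3\cdot(2m+1)\le N^7$. Since $r\le4N$, we also have $72r^2\le N^6$. Thus
\begin{equation}
k=Tq^m\le\kappa/q^2\qquad\text{and}\qquad\varepsilon T^2\le N^{20}/\sqrt q\le q^{-3/10}. \label{eq:bounds}
\end{equation}

We refer to a layer by the name of its space. Since $P_N$ is the identity, $H_l$ and $B_l$ themselves are the layers of time $N$. We shall use the identities
$$
H_0=M_0^{t,Z},\qquad H_m=L_m,\qquad M_0^{N,\emptyset}=R_0 .
$$

\subsection{An illustration}

Suppose that a block holds two bits and that its neighbours see only one bit each. The function with values $1,-1,-1,1$ on the states $00,01,10,11$ has zero marginals. It gives a null vector with four nonzero entries. The true solution has one nonzero entry in every block, so it is much denser than this null vector.

In our construction, a sparse function on one block is visible in almost all neighbouring blocks. The layers for a fixed pair $(t,Z)$ form a chain
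$$
M_0^{t,Z}=H_0\subseteq B_1\supseteq H_1\subseteq B_2\supseteq\dots\subseteq B_m\supseteq H_m=L_m .
$$
At its left end we can read the variables in $Z$, a hash $R_0$ of the assignment, and a hash $P_tR_0$ of its first $t$ values. The right end does not depend on $t$ and $Z$. Very little information about a sparse function is lost along the chain, in either direction.

\subsection{Correctness theorem}

\begin{theorem}[correctness]\label{thm:correct}
Suppose that the constraint system has exactly one solution. Let $\vo$ be the 0-1 vector marking the true state in every block.
\begin{itemize}
\item[(i)] The vector $\vo$ has $k$ ones and solves \eqref{eq:system}.
\item[(ii)] Over every field, a nonzero null vector has more than $q^2k$ nonzero entries.
\item[(iii)] If the system is sequential, then any $qk$ entries of a real null vector $\vu$ have absolute values summing to at most $q^{-1/4}\|\vu\|_1$.
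\end{itemize}
\end{theorem}

One more lemma is needed. We say that two layers are \emph{linked} if there is an index $l$ with two properties. First, the block of one of the layers does not depend on $\sigma_l$. Second, as $\sigma_l$ varies and the rest of the seed stays fixed, the blocks of the other layer form a separating family in that block.

\begin{lemma}\label{lem:links}
For all $\tau,t,Z$ and $1\le l\le m$, the layer $P_\tau B_l$ is linked with $P_\tau H_{l-1}$ and with $P_\tau H_l$. Hence every layer of time $\tau$ is joined to $P_\tau L_m$ by at most $2m$ links.
\end{lemma}

\begin{proof}
The space $L_{l-1}$ depends only on $\sigma_1,\dots,\sigma_{l-1}$, and $M_l$ depends only on $\sigma_{l+1},\dots,\sigma_m$. So $B_l$ does not depend on $\sigma_l$. Moreover, $\dim L_{l-1}\le r$ and $\dim M_l\le3r+3\le6r$.

We check that $M_{l-1}\subseteq E\otimes M_l$, that is, that both halves of every generator lie in $M_l$. This is clear for $(E\otimes M_l)[\sigma_l]$. The halves of a vector $\lambda\in R_{l-1}$ lie in $R_l$. Each half of $P_{t(l-1)}\lambda$ is zero, a half of $\lambda$, or the image of such a half under $P_{t(l)}$. The halves of $\chi_{z(l-1)}$ are $\chi_{z(l)}$ and zero.

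Now apply Lemma~\ref{lem:jets} with $P=P_\tau$. For $H_l$ take $U=L_{l-1}\otimes E$ and $U'=M_l$. For $H_{l-1}$ take $U=E\otimes M_l$ and $U'=L_{l-1}$, with the two factors interchanged.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:correct}.}
Part (i) holds because true states restrict to true states. For the other parts, note two consequences of \eqref{eq:consistent}. Equal blocks carry equal functions. If one block is contained in another, its function is the marginal of the function on the larger block.

\medskip
\emph{Part (ii).} By \eqref{eq:bounds} it suffices to show that a null vector $\vu$ with at most $\kappa$ nonzero entries is zero. For a layer $\mathcal L$, let $a(\mathcal L)$ be the number of nonzero entries of $\vu$ in $\mathcal L$. By Lemma~\ref{lem:preserve}(a), the values of $a$ on linked layers differ by a factor of at most $(1-2\varepsilon)^{-1}$. By Lemma~\ref{lem:links}, $M_0^{t,Z}$ is joined to $R_0$ through $L_m$ by at most $4m$ links. Therefore
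\begin{equation}
a(M_0^{t,Z})\le(1-2\varepsilon)^{-4m}a(R_0)\le(1+16m\varepsilon)\,a(R_0). \label{eq:flat}
\end{equation}

Suppose first that $a(R_0)=0$. Then $\vu$ vanishes on all layers of time $N$. For $\tau\ge1$ we have $P_\tau R_0\subseteq M_0^{\tau,\emptyset}$. So $\vu$ vanishes on the layer $P_\tau R_0$, and by Lemma~\ref{lem:links} on all layers of time $\tau$. A block of time $0$ has a single state, whose entry is zero by the homogeneous form of \eqref{eq:mass}. Thus $\vu=0$.

Now suppose that $a(R_0)>0$. An \emph{element} is a pair $(\sigma,g)$, where $g$ is a state with a nonzero entry in the block of $R_0$ with seed $\sigma$. A \emph{lift} of this element to $M_0^{t,Z}$ is a state that extends $g$ and has a nonzero entry in the block of that layer with the same seed. Every element has a lift to every layer $M_0^{t,Z}$. Call an element \emph{good} if its lift to each of these layers is unique.

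\textbf{Claim A.} \emph{More than half of the elements are good.}

\emph{Proof of Claim A.} Different elements have different lifts. The number of elements with several lifts to $M_0^{t,Z}$ is thus at most $a(M_0^{t,Z})-a(R_0)$. By \eqref{eq:flat} and \eqref{eq:bounds}, the fraction of elements that are not good is at most $16m\varepsilon T\le16q^{-3/10}<\frac12$. \emph{End of proof of Claim A.}

\textbf{Claim B.} \emph{If $(\sigma,g)$ is good, then $g$ is the true state.}

\emph{Proof of Claim B.} Let $g_{t,Z}$ be the lifts. Any two of them agree on the intersection of their domains. Indeed, the intersection contains $R_0$. Among the states on it that extend $g$, the common marginal from \eqref{eq:consistent} is nonzero at exactly one, and this state is the restriction of either lift.

Put $b_z\coloneqq g_{N,\{z\}}(\chi_z)$. If $Z$ is the set of variables of a constraint, then $g_{N,Z}$ is admissible and takes the values $b_z$ at $\chi_z$ for $z\in Z$. So $\vb$ satisfies every constraint, and it is the unique solution.

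Let $\lambda\in R_0$. The vectors in the identity $P_t\lambda=P_{t-1}\lambda+\lambda_t\chi_t$ all lie in $M_0^{t,\{t\}}$. Apply $g_{t,\{t\}}$ and use the agreement of lifts to get
$$
g_{t,\emptyset}(P_t\lambda)=g_{t-1,\emptyset}(P_{t-1}\lambda)+\lambda_tb_t ,
$$
where the first term on the right is read as zero for $t=1$. Summation over $t$ gives $g(\lambda)=g_{N,\emptyset}(\lambda)=\lambda\T\vb$. \emph{End of proof of Claim B.}

By Claim B, each block of $R_0$ has at most one good element. The entries of a block sum to zero, so a block that has an element has at least two. Hence at most half of the elements are good, contrary to Claim A.

\medskip
\emph{Part (iii).} Let $\vu\ne0$ be a real null vector, and put $\theta\coloneqq\|\vu\|_1/\kappa$. For a layer $\mathcal L$, let $\Phi(\mathcal L)$ be the sum of $\Phi(u_B)$ over its blocks. By Lemma~\ref{lem:preserve}(b), summed over the seeds, the values of $\Phi$ on linked layers differ by at most $6\varepsilon\|\vu\|_1$.

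\textbf{Claim C.} \emph{For every $\tau\ge1$, some layer of time $\tau$ and some layer of time $\tau-1$ have the same value of $\Phi$.}

\emph{Proof of Claim C.} Let $Z$ be the set of variables of the constraint defining $b_\tau$, and let $M\coloneqq M_0^{N,Z}$. Since $\chi_\tau\in M$, we have
$$
P_\tau M=P_{\tau-1}M+\spn\{\chi_\tau\}.
$$
The other members $z$ of $Z$ precede $\tau$, so $\chi_z\in P_{\tau-1}M$. An admissible state on $P_\tau M$ is therefore determined by its restriction to $P_{\tau-1}M$. Passing to the marginal only renames the nonzero entries. \emph{End of proof of Claim C.}

The vector $\vu$ vanishes on the layers of time $0$. By Lemma~\ref{lem:links} and Claim C, every layer is joined to time $0$ by a path whose steps are links or leave $\Phi$ unchanged. A shortest such path has fewer than $T$ steps. So $\Phi(\mathcal L)\le6\varepsilon T\|\vu\|_1$ for each of the $T$ layers. By \eqref{eq:bounds}, the absolute values of any $qk$ entries sum to at most
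$$
qk\theta+6\varepsilon T^2\|\vu\|_1\le(q^{-1}+6q^{-3/10})\|\vu\|_1\le q^{-1/4}\|\vu\|_1 .
$$
This completes the proof.\qed

\subsection{Proofs of Theorems \ref{thm:P} and \ref{thm:NP}}\label{sect:proofs}

\paragraph{Size of the instance.}
Every block has dimension at most $12r^2$. Hence $n\le kq^{12r^2}=q^{O(m^2)}$. Let $q$ be the least prime with $\log q\ge m^{\lceil3/\delta\rceil}$. For large $m$ we have $q\ge N^{100}$, and $n$ is quasi-polynomial in $N$. Since $(\log q)^\delta\ge m^3$,
\begin{equation}
\log\Gamma(n)=O\bigl(m^2(\log q)^{1-\delta}\bigr)=o(\log q). \label{eq:gamma}
\end{equation}

\paragraph{Cost of the reduction.}
A block is named by $O(m\log q)$ bits, and a state by $O(m^2\log q)$ bits. A basis of a block is obtained by $O(m)$ successive operations of linear algebra on matrices with $O(m^2)$ rows and at most $N$ columns. Each operation takes polylogarithmic space, and so does their composition if entries are recomputed on demand. Intersections are found by enumerating the vectors of the two blocks.

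Thus \eqref{eq:system} can be written down in space $(\log N)^{O(1)}$, and its coefficients are $0$ and $\pm1$. A solution and a kernel basis of a rational linear system are computable in polylogarithmic space \cite{BGH,Mulmuley}. The entire reduction therefore takes polylogarithmic space and quasi-polynomial time.

\paragraph{Reading the solution.}
Suppose that the constraint system has exactly one solution $\vb$. By Theorem~\ref{thm:correct}(i), $\vy-\vo$ is a null vector, so \eqref{eq:model} holds for some $\vbeta^*$. The design is centered, because a null vector sums to zero on every block. If $\widehat\vbeta$ recovers the data, then rounding $\vy-X\widehat\vbeta$ gives $\vo$. (If there are no nonzero null vectors, then $\vy=\vo$ already.) The state marked in a block containing $\chi_z$ reveals $b_z$.

\begin{proof}[Proof of Theorem~\ref{thm:P}]
Evaluation of a Boolean circuit on a given input is $\cP$-complete under logarithmic-space reductions \cite{GHR}. List its inputs and gates in topological order and pad the list with constants. This gives a sequential system. By Theorem~\ref{thm:correct}(iii) and \eqref{eq:gamma}, the resulting design is $(\Gamma k,1/\Gamma)$-spread for large $m$. A recovery algorithm using space $(\log n)^{O(1)}$, composed with the reduction, evaluates the circuit in space $(\log N)^{O(1)}$. Hence $\cP\subseteq\polyL$.

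Conversely, by Observation~\ref{obs:recover}(a), linear programming finds $\vbeta^*$ in polynomial time. If $\cP\subseteq\polyL$, each bit of $\vbeta^*$ is then computable in polylogarithmic space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NP}]
Valiant and Vazirani \cite{VV} give a randomized polynomial transformation of Boolean formulas with two properties. Unsatisfiable formulas stay unsatisfiable, and satisfiable ones become uniquely satisfiable with inverse polynomial probability. Introduce a variable for each gate of the transformed formula, require the output to be $1$, and pad with constants. We get a constraint system with the same number of solutions.

If the solution is unique, Theorem~\ref{thm:correct}(ii) and \eqref{eq:gamma} give $d(X)>q^2k\ge\Gamma k$ for large $m$. A recovery algorithm then finds the solution. In all cases we stop the algorithm at its time bound, and we accept only if it yields an assignment that satisfies the system. If \eqref{eq:system} has no solution, we reject. Polynomially many independent trials put satisfiability in $\RQP$.
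\end{proof}

\section{Concluding remarks and comments}

\subsection{Strengthening the theory}

Theorem~\ref{thm:correct}(ii) holds over every field, and \eqref{eq:system} has integer coefficients. This has consequences outside regression.

\begin{corollary}\label{cor:codes}
Fix $0<\delta<1$, a finite field $\mathbb K$ and a number $1\le s<\infty$. Unless $\NP\subseteq\RQP$, none of the following problems has a randomized quasi-polynomial algorithm. In (b) and (c), lengths are measured in the $\ell_s$ norm.
\begin{itemize}
\item[(a)] Given a linear code in $\mathbb K^n$ with minimum distance $d$ and a word within Hamming distance $d/\Gamma$ of it, find the nearest codeword.
\item[(b)] Given a lattice in $\ZZ^n$ with minimum distance $d$ and a point within distance $d/\Gamma$ of it, find the nearest lattice vector.
\item[(c)] Given a lattice in $\ZZ^n$ in which every vector not parallel to a shortest nonzero vector is at least $\Gamma$ times as long, find a shortest nonzero vector.
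\end{itemize}
\end{corollary}

\begin{proof}
As in the proof of Theorem~\ref{thm:NP}, it suffices to find $\vo$ when the constraint system has a unique solution. By \eqref{eq:gamma}, $q^{1/s}\ge\Gamma$ for large $m$.

For (a), take the code of null vectors over $\mathbb K$, and any solution $\vy$ of \eqref{eq:system} over $\mathbb K$. The codeword $\vy-\vo$ is at distance $k$ from $\vy$, while $d>q^2k$.

For (b), take the lattice of integer null vectors and any integer solution $\vy$. Both are computable from the Hermite normal form. The lattice vector $\vy-\vo$ is at distance $k^{1/s}$ from $\vy$, while $d>(q^2k)^{1/s}$.

For (c), take the lattice of integer solutions of \eqref{eq:consistent} alone. It contains $\vo$, which has length $k^{1/s}$. In a lattice vector $\vu$, all blocks have the same sum $\mu\in\ZZ$, so $\vu-\mu\vo$ is a null vector. Either $\vu=\mu\vo$, or $\vu$ has more than $q^2k-k\ge qk$ nonzero entries.
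\end{proof}

\subsection{Comparison with iterative methods}

Let $A$ be a matrix whose kernel is the column space of $X$. Then \eqref{eq:model} asks for the sparse vector $\vo$ given $A\vo=A\vy$. Being spread is the \emph{null space property} of compressed sensing.

If the given matrix $A$ has the stronger restricted isometry property with a small enough constant, iterative hard thresholding contracts the error by a constant factor in each step \cite{BD}. It then finds a 0-1 vector in $O(\log n)$ parallel rounds. Under the null space property alone, reweighted least squares converges linearly, with a bound on the rate that depends on the dimension \cite{KMS}.

Theorem~\ref{thm:P} explains this difference. Suppose that $\cP\not\subseteq\polyL$, and consider any method whose iterations are computable in $\NC$ and keep numbers of polynomial length. This allows sorting, thresholding and weighted least squares. No such method recovers the data on all spread designs in polylogarithmically many iterations.

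\subsection{Open questions}

The main question is whether the reductions can be made polynomial, at least when $\Gamma$ is replaced by a large constant. Our construction loses in two places. The seed has $\log N$ coordinates, and a block is a tensor product of two hashes, each of which must be longer than the entire seed.

A second question is whether the margin $\Gamma$ can be raised to a fixed power of $n$. Finally, the distance $q^2k$ that we guarantee may be a very small fraction of $n$. Does Theorem~\ref{thm:NP} remain true for designs with the largest possible distance, $d(X)=n-p+1$?

\end{document}
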